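# Time–Memory Trade-offs for Cost-Optimal Decision Diagrams and the Savitch Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision diagram that evaluates a formula on $n$ variables at minimum expected cost can be found by caching up to $3^n$ subproblems, or in polynomial memory and $(n!)^{1+o(1)}$ time. We ask whether small memory and single-exponential time are compatible. For $\log n\le s=o(n)$, we give an exact algorithm with memory $2^{O(s)}$ and time $(n/s)^{(1+o(1))n}$. We prove that this is optimal among searches that derive their lower bounds from the one-step cost recurrence.

Our main result is a conditional lower bound for arbitrary exact algorithms, valid even with unit costs and the uniform distribution. Improving the exponent by a constant factor, at any point of the trade-off, would improve the exponent of Savitch's small-memory recursion on a corresponding family of reachability problems. The same reduction shows that computing the optimal depth, size or expected cost of a decision tree from a truth table of length $N$ in work space $o(\log N\log\log N)$ would improve Savitch's theorem itself.

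## 1 Introduction

When the values of variables must be paid for, the order in which they are observed matters. The *Stochastic Boolean Function Evaluation* (SBFE) problem asks for an adaptive order that determines the value of a formula at the least expected cost [Ünlüyurt, 2004; Deshpande et al., 2014].

Zong, Lehtonen and Rintanen [2026] give an exact branch-and-bound algorithm for the general problem, and show that the problem is #P-hard and in PSPACE. Their experiments expose a dilemma. Only the variants that cache subproblems reach the larger instances, and these variants then exhaust memory. With a cache there are at most $3^n$ subproblems. Without one, the search tree has on the order of $n!\,2^n$ nodes.

For many dynamic programs over subsets, this dilemma can be avoided. Divide and conquer solves the travelling salesman problem in polynomial memory and $4^{n+o(n)}$ time [Gurevich and Shelah, 1987]. It is natural to hope for a similar method for decision diagrams. We show that such a method would have to overcome a basic barrier in space-bounded computation.

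The barrier concerns reachability in a system with $m$ state bits over $2^d$ steps. Breadth-first search stores $2^m$ states. Savitch's [1970] recursion on midpoints uses polynomial memory, but takes about $2^{md}$ time. For growing $m$ and $d$, we know of no general algorithm with memory $2^{o(m)}$ that improves this exponent by a constant factor.

We make three contributions.

1. We reduce this reachability problem to SBFE on about $md/\log d$ variables, with unit costs and the uniform distribution (Theorem 1). The saving of a factor $\log d$ over a direct encoding is what yields super-exponential conditional bounds. With two cost values, the formula can be in CNF (Theorem 2).
2. For $\log n\le s=o(n)$, we solve SBFE in memory $2^{O(s)}$ and time $(n/s)^{(1+o(1))n}$ (Theorem 3). The reduction matches this bound, including the leading constant of the exponent: any constant-factor improvement transfers to reachability (Corollary 1). We also derive consequences for standard complexity classes (Corollary 2).
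3. We prove the matching lower bound unconditionally for searches whose bounds come from the one-step cost recurrence, whatever their variable ordering and cache replacement policy (Theorem 4).

Section 2 discusses earlier work, and Section 3 gives the definitions. Section 4 contains the reduction and its consequences. Section 5 presents the algorithm and the unconditional bound.

## 2 Related Work

**Optimal decision trees.** Dynamic programming over the $3^n$ partial valuations is the standard exact method [Guijarro et al., 1999; Aaronson, 2003]. Cache limits have been studied experimentally in tree learning [Aglin et al., 2022]. The closest complexity result is by Loff and Milovanov [2025]. They prove that computing optimal depth is PSPACE-hard from a circuit and $\mathrm{NC}^1$-hard from a truth table. For tables of length $N$, their upper bound is circuit depth $O(\log N\log\log N)$. Corollary 2 shows that removing the extra factor with uniform circuits would improve Savitch's theorem.

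**Saving memory in dynamic programming.** Permutation problems admit trade-offs that stay single-exponential down to polynomial memory [Gurevich and Shelah, 1987; Koivisto and Parviainen, 2010]. For dynamic programming on path and tree decompositions, Allender et al. [2014] and Pilipczuk and Wrochna [2018] relate memory savings to the simulation of nondeterministic space. We use a barrier of the same kind, but our parameter is the total number of variables.

**Directed reachability.** Barnes et al. [1998] give time–space trade-offs for explicit graphs. Edmonds et al. [1999] prove that, in the restricted NNJAG model, graphs with $M$ vertices require time $2^{\Omega(\log^2M)}$ in space $M^{1-\delta}$. No such bound is known for general algorithms.

**Write-once memory.** Rivest and Shamir [1982] discovered that an $m$-bit value can be rewritten $d$ times using only about $md/\log d$ bits that can never be reset. Lemma 1 is a variant of their codes, with parity decoding and a fixed number of changes per write. We use the *set of observed variables* as the write-once memory. The main difficulty is to make an optimal diagram obey the write protocol, although the formula cannot see which variables have been observed.

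## 3 Problem Statement

Logarithms are to base 2. A *partial valuation* $B$ assigns truth values to a subset $\operatorname{dom}B$ of the variables, and $B[x{=}i]$ extends it by one assignment. For a total valuation $v$, we write $v^x$ for $v$ with $x$ flipped.

**Definition 1 (Problem instance).** An instance consists of a formula $\phi$ over a set of $n$ variables, positive rational costs $c(x)$, and a distribution $P$ given by a Bayesian network on these variables with rational entries. The instance is *uniform* if all costs are 1 and $P$ is uniform.

A partial valuation is *terminal* if $\phi$ is constant on its extensions. A *decision diagram* for $\phi$ observes variables adaptively and may stop only at a terminal valuation. The least expected cost of such a diagram is denoted $\mathrm{OPT}(\phi)$.

Unfolding a diagram and removing repeated observations does not increase its cost. We therefore work with decision trees without repetitions. Let $U(B)$ be the optimal remaining cost at $B$, weighted by $P(B)$. Then $\mathrm{OPT}(\phi)=U(\emptyset)$, terminal valuations have $U(B)=0$, and otherwise

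$$U(B)=\min_{x\notin\operatorname{dom}B}\big(c(x)P(B)+U(B[x{=}0])+U(B[x{=}1])\big).\tag{1}$$

Algorithms are deterministic. Bounds on *time* and *memory* omit factors polynomial in the input length. Bounds on *work space* count bits, with read-only input, and omit no such factors.

We reduce from the following game, which abstracts Savitch's recursion.

**Definition 2 (Bisection game).** A game $\Gamma$ has a width $m$, a number of rounds $d$, and formulas $\gamma_1,\dots,\gamma_d$ called *guards*. Its size is $|\Gamma|=m+d+\sum_r|\gamma_r|$. A position is a pair of *endpoints* $u,w\in\{0,1\}^m$, both initially zero.

In round $r$, the *prover* must choose $z\in\{0,1\}^m$ satisfying $\gamma_r(b_1,\dots,b_{r-1},u,z,w)$. If $r<d$, the *opponent* then chooses a bit $b_r$. The next position is $(u,z)$ if $b_r=0$ and $(z,w)$ if $b_r=1$. The prover wins by completing all $d$ rounds.

Recursion over the moves decides the winner in time $2^{(m+1)d}$ and polynomial memory.

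**Example 1 (Bounded reachability).** Given a formula $\tau(i,u,w)$ with a $d$-bit step index $i$, we ask for states $u_0,\dots,u_{2^d}\in\{0,1\}^m$ such that $u_0=u_{2^d}=0^m$ and $\tau(i,u_i,u_{i+1})$ holds for every $i<2^d$. Other start and goal states can be built into the first and last steps of $\tau$.

Let $\gamma_r$ be true for $r<d$, and let $\gamma_d=\tau(b0,u,z)\wedge\tau(b1,z,w)$, where $b=b_1\cdots b_{d-1}$. A strategy of the prover names one state for each intermediate step. It wins exactly when these states form a path.

## 4 Complexity

**Theorem 1.** *For every $\varepsilon>0$ there are constants $d_0,C$ and a polynomial-time reduction with the following property. It maps a bisection game $\Gamma$ with $d\ge d_0$ to a number $\theta$ and formulas $\phi,\psi$ over*

$$n\le(1+\varepsilon)\frac{md}{\log d}+C\,(d+\log|\Gamma|)$$

*variables, such that the following are equivalent.*

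- *(a) The prover wins $\Gamma$.*
- *(b) The uniform instance $\phi$ has $\mathrm{OPT}(\phi)\le\theta$.*
- *(c) $\phi$ has a decision tree with at most $2^n-(n-\theta)2^{n-1}$ leaves.*
- *(d) $\psi$ has a decision tree of depth less than $n$.*

*If the guards have depth $O(\log|\Gamma|)$, the reduction uses logarithmic work space.*

The proof has three steps. We build rewritable registers from observations. We then express the game as a condition on when observing may stop. Finally, we enforce that condition with an ordinary formula, using only logarithmically many additional variables.

### 4.1 Rewritable Registers

Fix a constant $k\ge3$ and put $D=\lceil d/(k-2)\rceil$. A *register* is a set of *cells* together with a map from its subsets to *contents* in $\{0,1\}^m$.

**Lemma 1.** *For sufficiently large $d$ there are a register and a number $L$ with the following properties. Each content bit is the parity of a fixed set of cells. Starting from the empty subset, any $D$ values presented one at a time can be written, each by adding exactly $L$ new cells. The total number of cells in $k$ registers is at most*

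$$\big(1+O(1/k)+o(1)\big)\frac{md}{\log d}+O_k(d),$$

*where $o(1)$ tends to zero as $d\to\infty$.*

*Proof.* Put

$$\ell=\lfloor\log(d/\log^2d)\rfloor,\qquad q=2^\ell,\qquad \mu=(k+1)\big(\lceil D/(kq)\rceil+\ell+k\big).$$

A *group* has $\mu$ cells for each label in $\{0,1\}^\ell$. Its value is the XOR of the labels of its selected cells. A *bundle* consists of $k+1$ groups. If their values are $g_0,\dots,g_k$, the bundle stores $(g_1\oplus g_0,\dots,g_k\oplus g_0)$. The register consists of $\lceil m/(k\ell)\rceil$ bundles, with surplus bits ignored. Let $L=(k+1)\lceil m/(k\ell)\rceil$ be its number of groups.

A write adds one cell to every group. In each bundle, the label $a_0$ used in group 0 is arbitrary. The desired content then dictates the other labels as $a_j=a_0\oplus\delta_j$, where $\delta_j$ does not depend on $a_0$.

We must choose $a_0$ so that no label runs out. Let $\nu(j,a)$ count the uses of label $a$ in group $j$ of the bundle, and let

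$$\Phi=\sum_{j,a}(1+1/k)^{\nu(j,a)}.$$

If $a_0$ is uniformly random, so is every $a_j$, and the expected new potential is $(1+1/(kq))\Phi$. Choose $a_0$ so that the new potential is at most this. Throughout $D$ writes we then have $\Phi\le(k+1)q\,e^{D/(kq)}$. Since $\ln(1+1/k)\ge1/(k+1)$, every $\nu(j,a)$ stays at most $\mu$.

The $k$ registers have $L\cdot kq\mu$ cells. The bound follows from $L\le(1+1/k)m/\ell+k+1$, from $\ell=(1-o(1))\log d$, and from

$$kq\mu\le(k+1)D+O_k(q\ell)=\Big(\frac{k+1}{k-2}+o(1)\Big)d.\qquad\square$$

### 4.2 From Games to Stopping Formulas

**Definition 3 (Stopping formula).** A *stopping formula* $\Omega$ over a set $X$ is a disjunction of designated *cases*, built with binary $\wedge$ and $\vee$ from the atoms $(x{=}0)$, $(x{=}1)$ and $\mathrm{free}(x)$. For a partial or total valuation $v$ extending $B$, we evaluate $\Omega$ at $(B,v)$ as follows: $(x{=}i)$ is true iff $v$ assigns $i$ to $x$, and $\mathrm{free}(x)$ is true iff $x\notin\operatorname{dom}B$.

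- $\Omega$ is *attainable* if some decision tree over $X$ makes $\Omega$ true at $(B,B)$ for every leaf $B$.
- $\Omega$ is *avoidable* if an adversary can answer observations so that, for every $B$ reached and every case, some total $v\supseteq B$ makes that case false at $(B,v)$.

**Lemma 2.** *For sufficiently large $d$, one can construct in polynomial time a stopping formula $\Omega$ of depth $O_k(\log|\Gamma|)$ that is attainable if the prover wins $\Gamma$ and avoidable otherwise. Its variables are the cells of $k$ registers and $d-1$ further variables.*

*Proof.* The further variables are the *coins* $b_1,\dots,b_{d-1}$. Register contents are decoded from the set $S$ of cells observed to be 1. Intuitively, the answer 1 accepts a step of a write, and the answer 0 challenges its legality.

*Schedule.* Initially the endpoints are held in registers $k-1$ and $k$, and a pointer is at register $k$. In each round the pointer advances cyclically to the next register that holds neither endpoint. This *active* register receives $z$.

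A register skipped during a lap of the pointer already held an endpoint when that lap began. Each full lap therefore contains at least $k-2$ writes, and no register is written more than $D$ times. The roles of the registers in round $r$ are computed from $b_1,\dots,b_{r-1}$ by an automaton with at most $k^3$ states.

*Formula.* For a round $r$ and a cell $x$, let $F_{r,x}$ be an ordinary formula over the other cells and $b_1,\dots,b_{r-1}$. With $S$ the set of true cells, it states that:

- $(r-1)L\le|S|<rL$;
- $x$ belongs to the active register of round $r$;
- if $|S|=rL-1$, then $\gamma_r$ holds for the contents decoded from $S\cup\{x\}$.

Let $F_0$ state that $|S|\ge dL$. Counting, parity and fixed automata have formulas of logarithmic depth. The guards can be rebalanced to logarithmic depth in polynomial time [Spira, 1971]. Hence all these formulas have depth $O_k(\log|\Gamma|)$.

Obtain $\widehat F$ from $F$ by pushing negations to the variables and replacing literals. For a cell $y$, replace $y$ by $(y{=}1)$ and $\neg y$ by $\mathrm{free}(y)$. For a coin $b$, replace $b$ by $(b{=}1)$ and $\neg b$ by $(b{=}0)$. The cases of $\Omega$ are $\widehat F_0$ and, for all $r$ and $x$,

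$$\Omega_{r,x}=(x{=}0)\wedge\widehat F_{r,x}\wedge\bigwedge_{j\ge r}\mathrm{free}(b_j)\wedge\bigwedge_{\text{cells }y\ne x}\big((y{=}1)\vee\mathrm{free}(y)\big).$$

Long conjunctions and disjunctions are written as balanced trees.

*If the prover wins.* In round $r$, take $z$ from a winning strategy. Observe, one at a time, the $L$ cells that write $z$ into the active register. If a cell $x$ is 0, stop, since $\Omega_{r,x}$ is true. If all are 1 and $r<d$, observe $b_r$ and continue. After round $d$, the case $\widehat F_0$ is true.

*If the opponent wins.* The adversary maintains $S$ and the round $r=\lfloor|S|/L\rfloor+1$. It also keeps fixed values for $b_1,\dots,b_{r-1}$, whether or not they have been observed. Call an unobserved cell $x$ *legal* if $F_{r,x}$ holds.

The adversary answers legal cells with 1 and fixed coins with their values. When $|S|$ reaches $rL$, the endpoint registers have not changed during the round, and the active register holds a valid move $z$. The adversary then fixes $b_r$ according to the opponent's winning strategy. As the prover cannot complete $d$ rounds, $|S|<dL$ always holds.

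The first observation of an illegal cell or an unfixed coin is a *foul*. From that observation on, the adversary answers 0 for all cells and all unfixed coins. Thus $S$ and $r$ no longer change.

Let $B$ be reached. Extend it to $v_0$ by using the fixed coin values and 0 elsewhere. Every free cell is 0 in $v_0$, so if $\widehat F$ is true at $(B,v_0)$, then $v_0$ satisfies $F$. In particular, $\widehat F_0$ is false at $(B,v_0)$.

Now consider a case $\Omega_{r',x}$. Unless $B(x)=0$, an extension with $x=1$ falsifies it. Suppose that $B(x)=0$ and the case is true at $(B,v_0)$. Then $r'=r$, the formula $F_{r,x}$ holds, no unfixed coin has been observed, and $x$ is the only cell answered 0. The answer 0 shows that a foul occurred. The foul can only have been the observation of $x$. But $x$ was legal, a contradiction. $\square$

### 4.3 From Stopping Formulas to Ordinary Formulas

Let $\Omega$ be a stopping formula over $X$. We add variables whose values describe a walk down $\Omega$. The tree will then be constrained in which variable it observes *last*.

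Call the atom $(x{=}1-i)$ a *hard leaf* $(x,i)$. Replace each atom $\mathrm{free}(x)$ by the conjunction of two *soft leaves* $(x,0)$ and $(x,1)$, where the soft leaf $(x,i)$ is false iff $B(x)=i$. Let $h$ be the resulting depth. The root is at level 1, and all leaves are at levels at most $h+1$.

**Variables.** Each level $j\le h+1$ has a set $Y_j$ of 50 new variables. These are two *choice variables* $e_0,e_1$ and two blocks $K_0,K_1$ of 24 *key variables* each. Let $Y$ consist of all these variables and one spare variable $y^*$.

**Messages.** The following messages are available at a node of level $j$.

- At a gate: $\mathrm{down}(a,i)$ for $a,i\in\{0,1\}$, which leads to child $i$. At an $\vee$-gate we require $i=a$.
- At a gate: $\mathrm{trap}(y,\pi)$, where $\pi\in\{0,1\}$ and $y$ is a key variable of level $j$ or any variable of $Y_{j+1}$.
- At a leaf: $\mathrm{end}(\pi)$, where $\pi\in\{0,1\}$.

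A level has at most $4+2\cdot98+2<2^8$ messages. Give them distinct 8-bit names. A message is encoded by writing its name three times in $K_0$ and three times in $K_1$. Both choice variables are 1 if the message traps a variable of this level's $K_0$. Otherwise both are 0.

**Addresses.** An *address* $p$ is a sequence of down messages starting at the root, followed by one trap or end message. Let $\pi_p$ be the bit $\pi$ in its last message.

The partial valuation $\sigma_p$ encodes the messages of $p$ in their levels and sets the rest of $Y$ to 0. If $p$ ends at a leaf $(x,i)$, it also sets $x=i$. The *escape set* $E_p\subseteq\operatorname{dom}\sigma_p$ consists of:

- the variable $e_a$ of the corresponding level, for each message $\mathrm{down}(a,i)$ in $p$;
- the variable $y$, if $p$ ends with $\mathrm{trap}(y,\pi)$;
- the variable $x$, if $p$ ends at a soft leaf $(x,i)$.

There are $2^{O(h)}$ addresses. No address is a prefix of another, so two addresses differ in at least six key variables at the first level where their messages differ. Each $E_p$ contains at most one key variable.

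A *complete tree* observes all of $X\cup Y$ on every path. Let $\mathrm{last}(v)$ be the variable it observes last on $v$. Flipping that variable does not change $\mathrm{last}(v)$.

**Lemma 3.** *If $\Omega$ is attainable, some complete tree satisfies the following for all addresses $p$ and total valuations $v$.*

1. *If $v$ agrees with $\sigma_p$ outside $E_p$, then $\mathrm{last}(v)\in E_p$.*
2. *If $v$ disagrees with $\sigma_p$ on at most one variable, then $\mathrm{last}(v)\in\operatorname{dom}\sigma_p$.*

*Proof.* First follow the tree that attains $\Omega$, reaching a leaf $B$. Truth below refers to $(B,B)$. Call $p$ *alive* if the observations so far agree with $\sigma_p$ outside $E_p$. To *finish with $y$* means to observe all remaining variables, with $y$ last. For property 1 it suffices to finish with a variable that lies in the escape set of every alive address.

We walk down $\Omega$ with the following invariant at level $j$. The observed variables of $Y$ are exactly those of the earlier levels, and their keys spell down messages leading to a true node. By the distance between messages, every alive address begins with these messages.

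At an $\vee$-gate, let $a$ be the index of a true child. At an $\wedge$-gate, let $a=0$. Observe $e_a$, with result $\beta$, and then observe $K_\beta$. An address whose level-$j$ message traps a variable of $K_\beta$ requires $e_a=1-\beta$, so it is not alive. Therefore no alive address has an escape variable in $K_\beta$, and all alive addresses have the message spelled by $K_\beta$. There are four possibilities.

- No address is alive. Finish with $y^*$.
- The message is $\mathrm{trap}(y,\pi)$. Then $y$ is unobserved. Finish with $y$.
- The message is $\mathrm{down}(1-a,i)$. Finish with $e_{1-a}$.
- The message is $\mathrm{down}(a,i)$. Observe the rest of $Y_j$. If the other key block disagrees, no address is alive, and we finish with $y^*$. Otherwise continue at child $i$, which is true.

At a hard leaf $(x,i)$ we have $B(x)=1-i$. No address is alive, and we finish with $y^*$. At a soft leaf $(x,i)$ the parent $\mathrm{free}(x)$ is true, so $x$ is unobserved, and we finish with $x$. This proves property 1.

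Since $Y\subseteq\operatorname{dom}\sigma_p$, property 2 needs checking only when we finish with $x$ at a soft leaf. In that situation, an address with at most one disagreement must begin with the observed down messages. It therefore ends at this leaf, and $x\in\operatorname{dom}\sigma_p$. $\square$

**Lemma 4.** *If $\Omega$ is avoidable, then for every complete tree there are an address $p$ and a total $v\supseteq\sigma_p$ such that $\mathrm{last}(v)\notin E_p$ and $v$ has parity $\pi_p$ on $X\setminus E_p$.*

*Proof.* We describe an adversary that walks down $\Omega$. On reaching level $j$ it has fixed down messages for the earlier levels, their escape variables have been observed, and no variable of $Y_j$ has been observed. It answers earlier levels according to the fixed messages. It answers later levels and $y^*$ with 0.

On $X$ it follows the avoiding strategy until the walk reaches the root of a case. At that moment, with observations $B$ on $X$, it chooses a total $v_X\supseteq B$ that falsifies the case. Afterwards it answers according to $v_X$ and keeps the current node false at $(B,v_X)$.

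The adversary applies the first applicable rule as soon as possible.

1. If the current node is a leaf, choose an end message.
2. If some $y\in Y_{j+1}$ has been observed, choose a message trapping $y$.
3. If the tree asks for a key variable $y$ of level $j$, choose a message trapping $y$ and answer accordingly.
4. If the tree asks for $e_a$ of level $j$, answer 0, fix $\mathrm{down}(a,i)$ and move to child $i$. Here $i=a$ at an $\vee$-gate, and $i$ is a false child at an $\wedge$-gate.

All $\wedge$-gates lie inside cases, so the false child exists. When rule 4 is used, $Y_{j+1}$ is unobserved because rule 2 did not apply. Thus the invariant is preserved. As the tree is complete, one of rules 1–3 eventually completes an address $p$.

When choosing this last message, the adversary fixes all of $X$. It uses $v_X$ if that has been chosen, and any extension of its answers otherwise. The set $E_p$ does not depend on $\pi_p$, so it can take $\pi_p$ to be the parity on $X\setminus E_p$.

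All answers on $Y$ so far agree with $\sigma_p$. If $p$ ends at a leaf $(x,i)$, that leaf is false. Hence $v_X(x)=i$, and $x$ has already been observed if the leaf is soft. The adversary can therefore continue according to $\sigma_p$ and its valuation of $X$. At this moment all of $E_p$ has been observed, while some variable of $Y_j$ has not. So the last variable is outside $E_p$. $\square$

*Proof of Theorem 1.* Apply the construction to $\Omega$ from Lemma 2. Then $n=|X|+50(h+1)+1$ with $h=O_k(\log|\Gamma|)$. For large enough $k$ and $d_0$, Lemma 1 gives the bound on $n$.

*Expected cost and size.* Call the total extensions of $\sigma_p$ *centres*. Flipping one variable of $\operatorname{dom}\sigma_p\setminus E_p$ in a centre gives a *tip*. Let $R_p$ be the set of these centres and tips, and let $R=\bigcup_pR_p$. Different sets $R_p$ are at Hamming distance at least 4. Define

$$\phi(v)=\mathrm{parity}(v)\oplus[v\in R],\qquad\theta=n-2^{1-n}|R|.$$

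We claim that $\phi$ is not constant on any two-dimensional subcube. Otherwise that subcube would meet $R$ in exactly two opposite corners, both in the same $R_p$. If one of its directions is outside $\operatorname{dom}\sigma_p$, flipping it gives a third corner in $R_p$. If both directions are inside, the two corners are tips, and their centre is a third corner. This proves the claim.

Thus every leaf of a tree for $\phi$ has depth $n$ or $n-1$. If $\lambda$ leaves have depth $n-1$, the tree has expected cost $n-2^{1-n}\lambda$ and has $2^n-\lambda$ leaves. An edge of the cube is terminal exactly when it has one endpoint in $R$. Hence $\lambda\le|R|$, and both (b) and (c) say that $\lambda=|R|$ is achievable. Equivalently, some complete tree satisfies

$$v^{\mathrm{last}(v)}\notin R\quad\text{for every }v\in R.\tag{2}$$

For a centre of $R_p$, condition (2) holds exactly when $\mathrm{last}(v)\in E_p$. By Lemma 4, it fails for every complete tree if the opponent wins.

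If the prover wins, take the tree of Lemma 3. Property 1 gives (2) for centres. Let $v$ be a tip obtained by flipping $y$. By property 2, $\mathrm{last}(v)\in\operatorname{dom}\sigma_p$. Also $\mathrm{last}(v)\ne y$, since otherwise the centre $v^y$ would have last variable $y\notin E_p$. So $v^{\mathrm{last}(v)}$ disagrees with $\sigma_p$ twice and lies outside $R$.

*Depth.* Let $Q_p$ contain the valuations that agree with $\sigma_p$ outside $E_p$ and have parity $\pi_p$ on $X\setminus E_p$. Let $\psi$ be true exactly on $\bigcup_pQ_p$. Different sets $Q_p$ are again at distance at least 4. For $v\in Q_p$, therefore, $\psi(v^y)=1$ iff $y\in E_p$.

In the tree of Lemma 3, every final edge that meets some $Q_p$ lies inside it. All last observations can then be omitted, which gives (d). If the opponent wins, Lemma 4 gives for every complete tree a final edge on which $\psi$ is not constant, so (d) fails.

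*Resources.* Both formulas have size $2^{O(h)}\mathrm{poly}(n)$, and

$$2^{-n}|R|=\sum_p\big(1+|\operatorname{dom}\sigma_p\setminus E_p|\big)\,2^{-|\operatorname{dom}\sigma_p|}.$$

An address, and this sum, can each be stored in $O(h)$ bits. The standard formulas for counting, parity and fixed automata are constructible in logarithmic work space. If the guards need no rebalancing, so is the whole output. $\square$

### 4.4 Formulas in CNF

The implementation of Zong et al. takes CNF input. We reach this form by adding expensive variables, a device they also use in their #P-hardness proof.

**Theorem 2.** *A polynomial-time reduction with the variable bound of Theorem 1 and the equivalence of (a) and (b) also exists for CNF formulas with the uniform distribution and two cost values.*

*Proof.* Split $X$ into $g\ge2$ blocks $X_1,\dots,X_g$ of size $\lceil\log|X|\rceil$, the last possibly smaller. Each valuation of $Y$ selects a block. If it is within distance 2 of the $Y$-part of some $\sigma_p$ that ends at a leaf $(x,i)$, it selects the block containing $x$. There is at most one such $p$. Otherwise it selects $X_1$.

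Let $\phi_j$ be the parity of $X_j$, XORed with $\mathrm{parity}(Y)\oplus[v\in R]$ when block $j$ is selected. Then $\phi_j$ depends only on $X_j\cup Y$, and $\phi=\bigoplus_j\phi_j$.

An edge leaving $R_p$ has its direction in $\operatorname{dom}\sigma_p$. Its endpoints select the same block and agree on all other blocks. As $\phi$ is constant on the edge, so is every $\phi_j$. Thus any tree for $\phi$ determines all the $\phi_j$.

Add variables $z_1,\dots,z_{g-1}$ of cost $\Lambda=n2^{n+g}$. With the constants $z_0=0$ and $z_g=1$, put

$$\chi=\bigwedge_{j=1}^g\big(z_j\leftrightarrow(z_{j-1}\oplus\phi_j)\big).$$

Each conjunct has logarithmically many variables, so $\chi$ has a polynomial-size CNF. The $O(|X|/\log|X|)$ new variables are absorbed by adjusting the constants.

Where $\phi$ is false, $\chi$ is false. Where $\phi$ is true, $\chi$ is a conjunction of $g-1$ literals, whose evaluation takes $\kappa=2-2^{2-g}$ expected observations. Each $R_p$ is closed under flipping some variable, so $\phi$ is true with probability $1/2$. We claim that

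$$\mathrm{OPT}(\chi)=\mathrm{OPT}(\phi)+\Lambda\kappa/2.$$

For the upper bound, evaluate $\phi$ optimally and, if it is true, check the literals in turn. For the lower bound, every tree pays at least $\Lambda\kappa/2$ for new variables on valuations satisfying $\phi$. If it observes a new variable on any other valuation, it pays a further $\Lambda2^{-n-g}=n\ge\mathrm{OPT}(\phi)$. If it does not, cutting each path at its first new variable gives a tree for $\phi$, which accounts for a further $\mathrm{OPT}(\phi)$. The new threshold is $\theta+\Lambda\kappa/2$. $\square$

### 4.5 Consequences

**Corollary 1.** *Let $\log n\le s(n)=o(n)$ and $\alpha>0$. Suppose that $\mathrm{OPT}$ can be computed for uniform instances in time $(n/s)^{\alpha n}$ and memory $2^{O(s)}$. Fix $0<\varepsilon<1$. Then, given $n$, bisection games and bounded reachability with*

$$m=\lfloor s\log(n/s)\rfloor,\qquad d=\lfloor(1-\varepsilon)n/s\rfloor$$

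*can be decided in time $2^{(\alpha/(1-\varepsilon)+o(1))md}$ and memory $2^{o(m)}$.*

*Proof.* We have $d\to\infty$, both $m$ and $d$ are $o(n)$, and $md/\log d=(1-\varepsilon+o(1))n$. Apply Theorem 1 with $\varepsilon/2$.

If $C\log|\Gamma|\le\varepsilon n/4$, the output has at most $n$ variables for large $n$. Pad it to exactly $n$ with unused variables, which do not change $\mathrm{OPT}$ under the uniform distribution. The claimed bounds follow from $md=(1-\varepsilon+o(1))\,n\log(n/s)$ and $s=o(m)$.

Otherwise $|\Gamma|=2^{\Omega(n)}$. Backward induction over all positions and coin sequences then takes $2^{O(m+d)}$ steps, which is polynomial in $|\Gamma|$. $\square$

Any $\alpha<1$ would thus improve Savitch's exponent for these parameters. Taking $s=\log n$ covers every polynomial-memory algorithm with time $(n!)^{1-\delta}$ for a constant $\delta>0$. Larger improvements affect standard complexity classes.

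**Corollary 2.**

1. *Suppose that $\mathrm{OPT}$ can be computed for uniform instances in polynomial memory and time $(n!)^{o(1)}$. Then every language in nondeterministic linear space can be decided, on inputs of length $M$, simultaneously in polynomial memory and time $2^{o(M^2)}$.*
2. *Suppose that the optimal depth, number of leaves or uniform expected cost of a decision tree can be computed from a truth table of length $N$ in work space $o(\log N\log\log N)$. Then every language in LOGCFL, and hence in NL, can be decided in work space $o(\log^2M)$.*

*Proof.* For part 1, configurations have $m=O(M)$ bits and a transition formula of polynomial size. We may assume a unique accepting configuration with a self-loop. Use Example 1 with $d=m$. Theorem 1 gives $n=O(M^2/\log M)$, so $\log n!=O(M^2)$.

For part 2, we use the theorem of Venkateswaran [1991]: languages in LOGCFL have logspace-uniform circuits of polynomial size and logarithmic depth, with unbounded OR gates, binary AND gates and negations only at inputs. Arrange such a circuit in $d=\Theta(\log M)$ pairs of an OR layer and an AND layer, with gate names of $m=O(\log M)$ bits.

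In round $r$ the prover names an AND gate feeding the current OR gate, and $b_r$ selects one of its inputs as the next OR gate. The previous move is one of the endpoints, identified by $b_{r-1}$, so $\gamma_r$ can check this rule. The last guard also checks that both input literals are true. The prover wins iff the circuit accepts. Each guard depends on $O(\log M)$ bits and can be written as a balanced DNF in logarithmic work space.

Theorem 1 now gives $n=O(\log^2M/\log\log M)$. Run the assumed algorithm on the truth table of $\phi$ or $\psi$, recomputing each requested entry in work space $O(n+\log M)$. The total work space is $o(n\log n)+O(n+\log M)=o(\log^2M)$. $\square$

For depth, plain recursion uses $O(\log N\log\log N)$ work space, so part 2 is tight in that case. By Theorem 2, Corollary 1 and part 1 also apply to algorithms that accept only CNF formulas with costs.

## 5 Algorithm for Limited Memory

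We now attain the exponent that Corollary 1 identifies. The algorithm keeps a table only for the next $t$ observations and obtains the values at the boundary of the table recursively.

**Algorithm 1.** $\mathrm{Value}(B)$, with look-ahead $t$

1. If $B$ is terminal, return 0.
2. Let $t'=\min(t,\,n-|\operatorname{dom}B|)$, and create an empty table $T$.
3. For every extension $B'$ of $B$ by exactly $t'$ variables, set $T[B']\gets\mathrm{Value}(B')$.
4. For $i=t'-1,\dots,0$ and every extension $B'$ of $B$ by exactly $i$ variables, set $T[B']\gets0$ if $B'$ is terminal. Otherwise compute $T[B']$ by (1) from the entries of $T$.
5. Return $T[B]$ and discard $T$.

### 5.1 Correctness and Resource Use

**Theorem 3.** *Let $\log n\le s=o(n)$. With $t=\lceil s/\log(n/s)\rceil$, the call $\mathrm{Value}(\emptyset)$ computes $\mathrm{OPT}$ for every instance of Definition 1 in memory $2^{O(s)}$ and time $(n/s)^{(1+o(1))n}$.*

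*Proof.* By (1) and induction on the number of unassigned variables, every entry $T[B']$ equals $U(B')$. All numbers have a common denominator of polynomial length. Terminal tests and probabilities are computed by enumeration, in time $2^n$ and polynomial memory.

At most $n$ tables exist at once. Each has at most $\sum_{i\le t}\binom ni2^i\le(2en/t)^t=2^{O(s)}$ entries.

Tables are created at recursion depths $j\le n/t$. An entry at depth $j$ is determined by the assigned values and an ordered partition of the variables into $j+2$ parts: one for each earlier call, one for the current extension, and one for the unassigned variables. So at most $(n+1)2^n(n/t+2)^n$ entries are ever computed. The time is $(4n/t+8)^n$, and $n/t\le(n/s)\log(n/s)$ gives the claim. $\square$

An optimal tree can be written out in preorder by recomputing a minimizing variable at each node. This adds a factor $2^{O(n)}$, which the time bound absorbs.

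### 5.2 Optimality among Cache-Based Searches

**Definition 4 (Cache-based search).** A search of capacity $M$ holds at most $M$ *records* $(B,\lambda)$, each asserting $U(B)\ge\lambda$. It starts with none. In one step it may delete records and add a record $(B,\lambda)$ for a non-terminal $B$, provided that every unassigned $x$ satisfies

$$\lambda\le c(x)P(B)+\lambda_0+\lambda_1.$$

Here $\lambda_i$ is either 0 or the bound in a present record for $B[x{=}i]$. The search succeeds when it adds $(\emptyset,\mathrm{OPT}(\phi))$.

On uniform instances, both algorithms of Zong et al. fit this definition under any variable ordering and any eviction policy. A call that branches establishes a record whose bound is its final value of *bound* minus *parentcost*. The pruning tests and the update of *bound* give the required inequalities. Keeping the records for the children of open calls takes $O(n^2)$ extra capacity.

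**Theorem 4.** *Let $s=o(n)$ be a positive integer. On the uniform instance $x_1\vee\dots\vee x_n$, every successful cache-based search of capacity $2^s$ takes at least $(n/s)^{(1-o(1))n}$ steps.*

*Proof.* We use an interval argument of the kind familiar from pebbling [Lengauer and Tarjan, 1982].

A non-terminal valuation assigns only zeros, so we identify it with its nonempty set $F$ of unassigned variables. By induction, every record is a valid lower bound. Call it *tight* if it equals $U(F)$. By symmetry, every $x\in F$ attains the minimum in (1). Hence, for $|F|\ge2$, a tight record for $F$ can be added only while tight records for all $F\setminus\{x\}$ are present. In particular, every nonempty $F$ receives a tight record at some time.

Let $M=2^s$. Call a time interval *$r$-full* if tight records for at least $M$ distinct sets of size $r$ are added during it. The whole run is $(n-s)$-full, since $\binom ns\ge2^s$.

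Lovász's [1979] form of the Kruskal–Katona theorem states that $\binom yr$ sets of size $r$, for real $y\ge r$, together contain at least $\binom y{r-1}$ sets of size $r-1$. Let $r\ge4(s+1)$ and write $M=\binom yr$. As $\binom{r+s}r\ge2^s$, we have $y\le r+s$. Therefore

$$\binom y{r-1}=\frac{Mr}{y-r+1}\ge\frac{Mr}{s+1}.$$

During an $r$-full interval, tight records for at least this many sets of size $r-1$ are present at some point. At most $M$ of them were present at its start. The interval thus contains at least $\lfloor r/(s+1)-1\rfloor\ge r/(2s+2)$ disjoint $(r-1)$-full intervals. By induction, the number of steps is at least

$$\prod_{r=4(s+1)}^{n-s}\frac r{2s+2}\;\ge\;\frac{(n-s)!}{(2s+2)^{n-s}\,2^{4(s+1)}}\;=\;(n/s)^{(1-o(1))n}.\qquad\square$$

A single clause is easy for other methods, so Theorem 4 alone leaves room for stronger pruning bounds, which Zong et al. suggest investigating. Corollary 1 applies to those methods too, since it assumes nothing about how the algorithm works.

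## 6 Conclusion

With memory $2^{O(s)}$, where $\log n\le s=o(n)$, a cost-optimal decision diagram can be found in time $(n/s)^{(1+o(1))n}$. This exponent is unconditionally optimal for cache-based searches. For arbitrary exact algorithms it is optimal unless Savitch's recursion can be improved in small memory on the corresponding reachability problems. The reason is that the set of observed variables can serve as a rewritable memory, so that $n$ observations simulate a game with about $n\log(n/s)$ bits of moves.

Our lower bounds concern exact optimization in the worst case, and the CNF instances of Theorem 2 have clauses of logarithmic width. We have not determined whether the same barrier holds for 3-CNF, or for approximating the expected cost within a constant factor.
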